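# Polynomial Time in Place of Independence: A Local Arrow Theorem for Combinatorial Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules such as the Borda count escape Arrow's theorem by giving up independence of irrelevant alternatives. We study whether efficient algorithms can do the same when preferences are represented compactly. Assume NP ⊄ P/poly, fix $l\ge 2$ agents, and let preferences be given by ranking preference formulas in 3-DNF or by additive utilities with weights written in binary. Consider any polynomial-time aggregator, possibly randomized, that returns the common order when all agents have the same order. We prove that every election has a compact copy on which the aggregator ranks the candidates exactly as one agent does, with probability arbitrarily close to 1. In this copy the agents agree on everything except the candidates. For the same languages and under the same complexity assumption, no anonymous and unanimous social welfare function runs in polynomial time, and the best approximation ratios for the egalitarian and Kemeny losses are exactly $2$ and $2-2/l$. We also prove an unconditional local dictatorship theorem for unanimous rules that learn about the agents only through a limited number of comparisons.

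## 1 INTRODUCTION

Several colleagues must settle on a standard laptop for their office. The vendor offers forty options, so nobody can list the configurations from best to worst, but each colleague can assign points to the options or write down a few ranked requirements. Stock changes from month to month, so the office wants one group order that it can consult at every purchase.

Huelsman and Truszczyński [13] posed the general task of turning concise individual preferences into a concise group preference. They observed that voting theory has supplied few satisfactory solutions, and they turned to heuristic search with an egalitarian objective. One solution is always available, which is to adopt one person's order. We ask whether any efficient method can guarantee something better.

Arrow's theorem [2] does not answer this question, because it assumes independence of irrelevant alternatives and the office has not asked for that. Hardness results for particular voting rules [17, 18, 19] do not answer it either, because some other rule might be easy.

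We give an answer that covers all efficient methods. Our basic axiom is *unanimity*: if all agents have the very same order, its strict preferences are kept. Assume NP ⊄ P/poly and fix $l\ge2$ agents. Let them use ranking preference formulas in 3-DNF, or additive utilities with weights written in binary. We prove the following.

- **Every efficient unanimous aggregator acts as a random dictatorship on suitable copies of every election**, up to arbitrarily small error (Theorem 1). The aggregator may be randomized, may inspect the syntax of the models, and may answer in any language that supports efficient comparisons.
- **No efficient social welfare function is both unanimous and anonymous** (Theorem 2). Here a social welfare function is deterministic and depends only on the agents' orders. Polynomial time forces it to satisfy Arrow's independence axiom on some set of alternatives of any prescribed constant size.
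- **Dictatorship is an optimal approximation algorithm** (Theorem 4). No efficient aggregator improves on its ratio of $2$ for the egalitarian loss, or on the ratio $2-2/l$ of a random dictator for the Kemeny loss.

These are worst-case results, and the dictator's power is local. For unanimous rules that ask the agents only $q$ comparisons, we need no complexity assumption, and the dictator controls almost all pairs in a random region of density proportional to $1/q$ (Theorem 3). The restrictions on the languages matter: a Borda-type rule is efficient for 2-DNF formulas over binary attributes and for weights written in unary (Proposition 4).

The proof of Theorem 1 has two parts. First, a compact model can reserve ranks for alternatives that may or may not exist, and an efficient algorithm cannot tell which of them do. It must therefore behave as though it were ordering a whole grid of possible alternatives. Second, every Paretian order on a large grid is dictatorial on almost all subgrids, provided that each agent's spacing is drawn at a random scale.

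The second section gives definitions. The third proves the two main theorems. The fourth treats comparison-based algorithms and tractable languages. The fifth derives the approximation thresholds and discusses the limits of the results. The sixth covers related works, and the last concludes.

## 2 BACKGROUND

We write $[k]=\{1,\dots,k\}$. The number $l\ge 2$ of agents is fixed. An *order* is a total preorder $\succeq$, with strict part $\succ$. A *ranking* is an order without ties. A *combinatorial domain* is a product of finite attribute domains, and its elements are *alternatives*.

A *ranking preference formula* (RPF) [13] is a list $(\phi_1,\dots,\phi_r)$ of propositional formulas. The degree of an alternative is the index of the first formula it satisfies, or $r+1$ if there is none. Smaller degrees are better. An *additive utility* assigns an integer weight, written in binary, to every value of every attribute, and prefers larger total weight. We consider three languages:

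- $\mathcal L_1$: RPFs over binary attributes whose formulas are in 3-DNF;
- $\mathcal L_2$: additive utilities;
- $\mathcal L_3$: additive utilities over binary attributes.

A *profile* $P=(R_1,\dots,R_l)$ consists of models over a common domain. An *aggregator* takes $P$, a random seed and two alternatives, and reports how the group compares them. For every profile and seed, its answers must form an order. It is *efficient* if it runs in polynomial time, where polynomial advice is allowed. Any polynomial-time algorithm that outputs a group model with a polynomial-time comparison test gives an efficient aggregator.

An aggregator is *unanimous* if, whenever all $R_i$ define the same order, every strict preference of that order holds in the output for every seed. This is weaker than the Pareto principle, which protects every strict preference shared by all agents in every profile.

A *rule*, or social welfare function, is a deterministic aggregator whose output depends only on the domain and on the orders that the models define. A rule is *anonymous* if permuting the agents leaves its output unchanged.

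An *election* $Q=(Q_1,\dots,Q_l)$ consists of rankings of a set $[k]$ of candidates, with $k\ge3$. We write $\mathrm{pos}(Q_i,c)\in[k]$ for the position of $c$ in $Q_i$, counted from the bottom. A *copy* of $Q$ is a profile together with a set $T=\{a_1,\dots,a_k\}$ of distinct alternatives such that:

1. agent $i$ ranks $a_1,\dots,a_k$ according to $Q_i$;
2. each alternative outside $T$ is strictly above all of $T$ for all agents, or strictly below all of $T$ for all agents;
3. the agents agree on every pair that is not contained in $T$.

A *loose copy* need only satisfy the first two conditions. We identify $a_c$ with candidate $c$.

The following is a very modest form of the aggregation task. It asks for a compromise in just one election.

**Problem 1** (Compromise)**.** *Given a language, find an election $Q$, a number $\epsilon>0$ and an efficient unanimous aggregator that, on every copy of $Q$ in the language, orders the candidates differently from every agent with probability at least $\epsilon$.*

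We use Arrow's theorem in the following form. Under the second hypothesis, the first is equivalent to the Pareto principle.

**Arrow's theorem** [2]**.** *Let $k\ge3$, and let $F$ map every election on $[k]$ to an order on $[k]$. Suppose that $F(Q)=Q_1$ whenever $Q_1=\dots=Q_l$. Suppose also that $F$ is* independent*: for each pair $c,c'$, the relation between them in $F(Q)$ depends only on which agents prefer $c$ to $c'$. Then there is an agent $d$ such that $F(Q)=Q_d$ for all $Q$.*

## 3 COMPLEXITY

We first build models whose candidates may fail to exist. We then show that efficient algorithms cannot detect which candidates exist, and prove a statement about orders on grids. The two theorems follow from these three propositions.

A SUBSET-SUM *instance of size $m$* consists of integers $w_1,\dots,w_m,b\in[2^m]$. A *solution* is a vector $z\in\{0,1\}^m$ with $\sum_j w_jz_j=b$. Below, $\mathbf I=(I_1,\dots,I_N)$ is a tuple of instances of size $m$, and $I_t$ has numbers $w_{t,j}$ and target $b_t$.

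**Proposition 1.** *Fix $N$, $M$ and one of the three languages. From $\mathbf I$ one can compute in polynomial time a domain and, for each $g:[N]\to[M]$, a model $R(\mathbf I,g)$ over it. From $\mathbf I$, $t$ and a solution of $I_t$ one can compute in polynomial time an alternative $a_t$.*

*Suppose that $I_t$ has exactly one solution for $t$ in a nonempty set $J$, and none for $t\notin J$. Put $T=\{a_t:t\in J\}$. Then the order of $R(\mathbf I,g)$ has these properties.*

*(a) The $a_t$ are distinct, and $a_s\succeq a_t$ if and only if $g(s)\ge g(t)$. Every other alternative is strictly above all of $T$ or strictly below all of $T$, on a side that does not depend on $g$.*

*(b) If $J=\{s,t\}$, the whole order depends on $g$ only through the sign of $g(s)-g(t)$.*

*(c) For $\mathcal L_1$ and $\mathcal L_2$, the relation between two alternatives that are not both in $T$ does not depend on $g$.*

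*Proof.* Note that (a) and (c) together imply (b).

($\mathcal L_1$) Build a circuit of fan-in two with inputs $e_1,\dots,e_N,z_1,\dots,z_m$. It accepts when exactly one $e_t$ is 1 and $z$ solves that $I_t$. Introduce a binary attribute for each input and each gate. Let $\chi$ be the 3-CNF stating that every gate has the correct value and that the output is 1. Its satisfying assignments correspond bijectively to the pairs $(t,z)$ with $z$ a solution of $I_t$. These are the alternatives $a_t$.

Let $\sigma_r$ be the disjunction of the $e_t$ with $g(t)=r$, or a contradiction if there are none. Set
$$R(\mathbf I,g)=(\neg\chi,\ \sigma_M,\ \sigma_{M-1},\dots,\sigma_1).$$
All these formulas can be written in 3-DNF. The alternative $a_t$ has degree $M+2-g(t)\ge2$, and every other alternative has degree 1. This gives (a) and (c).

For the other two languages, call a function $\alpha\mapsto\sum_v w_v(\alpha_v)$ with integer weights a *form*. If forms $f_1,\dots,f_r$ have absolute value at most $B$, then the form $\sum_j(2B+1)^{r-j}f_j$ orders alternatives lexicographically by $(f_1,\dots,f_r)$. It therefore suffices to give a polynomially long list of forms. In each list only the last form depends on $g$. We call the others *base forms*.

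($\mathcal L_2$) Take $m$ attributes, each with values $(t,e)\in[N]\times\{0,1\}$. Call $t$ the label and $e$ the bit. Let $x_{t,j}$ indicate that attribute $j$ has label $t$, and let $y_{t,j}$ indicate that it has value $(t,1)$. The base forms are
$$x_{t,j}-x_{t,1}\quad(\text{all }t,j),\qquad \sum_j w_{t,j}\,y_{t,j}-b_t\,x_{t,1}\quad(\text{all }t).$$
The last form is $\sum_t g(t)x_{t,1}$. All base forms vanish exactly when all labels equal some $t$ and the bits solve $I_t$. These are the alternatives $a_t$, and (a) follows.

The function $g$ can affect the comparison of $\alpha$ and $\beta$ only if they agree on all base forms and their first attributes have different labels, say $s$ and $t$ respectively. In that case $x_{s,j}(\alpha)-1=x_{s,j}(\beta)$ for all $j$. So every label of $\alpha$ is $s$ and no label of $\beta$ is $s$. The form of $I_s$ then vanishes on $\beta$, hence also on $\alpha$, which gives $\alpha=a_s$. By symmetry $\beta=a_t$. This proves (c).

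($\mathcal L_3$) Take binary attributes $e_t,y_{t,j},y'_{t,j}$. The base forms are
$$\sum_t e_t,\qquad y_{t,j}+y'_{t,j}-e_t\quad(\text{all }t,j),\qquad \sum_jw_{t,j}\,y_{t,j}-b_te_t\quad(\text{all }t).$$
The last form is $\sum_t g(t)e_t$. The base forms take the values $(1,0,\dots,0)$ exactly when a single $e_t$ is 1, the vector $y_t$ solves $I_t$, the vector $y'_t$ is its complement, and all other attributes are 0. These are the alternatives $a_t$, and (a) follows.

Suppose that $\alpha$ and $\beta$ agree on the base forms, with $e_t(\alpha)=1$ and $e_t(\beta)=0$. Write $\Delta$ for the value at $\alpha$ minus the value at $\beta$. Then $\Delta y_{t,j}+\Delta y'_{t,j}=1$, so $\Delta y_{t,j}\in\{0,1\}$. Also $\sum_jw_{t,j}\Delta y_{t,j}=b_t$. Hence $I_t$ has a solution and $t\in J$.

Thus, when $J=\{s,t\}$, two alternatives with equal base forms either have the same vector $e$ or have vectors that differ by exchanging $e_s$ and $e_t$. Their last forms differ by $0$ or by $\pm(g(s)-g(t))$. This proves (b). □

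For $J\subseteq[N]$, a *$J$-test* is a randomized polynomial-time procedure, with advice allowed, that receives $\mathbf I$ and a solution of $I_t$ for each $t\in J$. Given distributions $\mu_0,\mu_1$ on instances, let $\mu_J$ draw the $I_t$ independently, from $\mu_1$ for $t\in J$ and from $\mu_0$ otherwise.

**Proposition 2.** *Assume NP ⊄ P/poly. Fix $N$, a finite set of tests and $\delta>0$. For some size $m$ there are a distribution $\mu_1$ on instances with exactly one solution and a distribution $\mu_0$ on instances with none, with the following property. For every $J$ and every $J$-test in the set, the acceptance probabilities under $\mu_J$ and $\mu_{[N]}$ differ by at most $\delta$.*

*Proof.* We first note that no polynomial-size circuit family separates the instances with one solution from those with none. Valiant and Vazirani [21] give a randomized polynomial-time map that keeps unsatisfiable formulas unsatisfiable, and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. The gate encoding into 3-CNF and the textbook reduction to SUBSET-SUM [7] preserve the number of solutions. So does padding with numbers larger than the target. By repeating the map and fixing its coins, a separating family would put NP in P/poly.

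Choose a polynomial $p$ such that, at size $m$, every test and its negation have circuits of size at most $p(m)$, with the coins as additional inputs. Consider the following zero-sum game. One player picks a circuit $C$ of size at most $p(m)$. The other picks size-$m$ instances $I^1$ and $I^0$, with one solution and none respectively. The first player receives $C(I^1)-C(I^0)$.

Suppose the value exceeds $\delta/N$ for all large $m$. Then some distribution on circuits accepts every $I^1$ with probability more than $\delta/N$ above that of every $I^0$. There are $2^{O(m^2)}$ instances. By Hoeffding's inequality, some list of $O(m^2N^2/\delta^2)$ circuits estimates all their acceptance probabilities to within $\delta/(3N)$. Comparing the estimate with a threshold separates the two kinds of instances, a contradiction.

So for some $m$ the value is at most $\delta/N$. By the minimax theorem, the second player has a mixed strategy that holds every circuit to this value. Let $\mu_1$ and $\mu_0$ be its marginals.

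Now pass from $\mu_J$ to $\mu_{[N]}$ by switching the coordinates $t\notin J$ one at a time. Suppose one switch changed the acceptance probability of a $J$-test by more than $\delta/N$. By averaging, we could fix the other instances, the supplied solutions and the coins so as to keep this gap. The test never receives a solution of $I_t$, so what remains is a circuit of size at most $p(m)$ whose only input is $I_t$. That circuit or its negation would earn more than $\delta/N$, a contradiction. There are at most $N$ switches, so the claim follows. □

Call an order on the grid $[M]^l$ *monotone* if $x\succ y$ whenever $x_i>y_i$ for all $i$. Let $h=(h_1,\dots,h_l)$ be strictly increasing maps from $[k]$ to $[M]$. They place candidate $c$ of an election $Q$ at the grid point
$$x(h,Q,c)=\big(h_1(\mathrm{pos}(Q_1,c)),\dots,h_l(\mathrm{pos}(Q_l,c))\big).$$

**Proposition 3.** *For all $k\ge3$ and $\eta>0$ there are $M$ and a distribution of $h$ such that the following holds for every monotone order on $[M]^l$. With probability at least $1-\eta$ there is an agent $d$ such that, for every election $Q$ on $[k]$, the points $x(h,Q,1),\dots,x(h,Q,k)$ are ordered according to $Q_d$.*

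*Proof.* (Random scales) Put $K=3k+1$, take an integer $E\ge 8lk^{2l}/\eta$, and let $\Lambda=(K!)^E$ and $M=(E+1)K\Lambda$. Independently for each agent $i$, draw a step and an offset:
$$\lambda=\prod_{j=2}^K j^{\,n_j}\ \text{ with each }n_j\text{ uniform in }\{0,\dots,E-1\},\qquad o\text{ uniform in }[EK\Lambda].$$
All these choices are independent. Define $f_i(a)=o+a\lambda\in[M]$ for $0\le a\le K$, and let $h_i(r)=f_i(3r)$.

Let $0\le a<b\le K$. We claim that the law of $(f_i(a),f_i(b))$ is within total variation distance $2/E$ of the law of $(o,o+\lambda)$. Given $\lambda$, shifting $o$ by $a\lambda\le K\Lambda$ changes its law by at most $1/E$. So the pair is within $1/E$ of $(o,o+(b-a)\lambda)$. Multiplying $\lambda$ by $b-a$ either does nothing or increases $n_{b-a}$ by one, which costs at most another $1/E$.

For $u\in\{0,\dots,K\}^l$ write $f(u)=(f_1(u_1),\dots,f_l(u_l))$. Consider pairs $\pi=(u,v)$ that differ in every coordinate. The *pattern* of $\pi$ is $\{i:u_i>v_i\}$. Let $G(\pi)$ be the event $f(u)\succ f(v)$, and let $G^+(\pi)$ be the event $f(u)\succeq f(v)$. By the claim and the independence of the agents' draws,
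$$|\Pr G(\pi)-\Pr G(\pi')|\le 4l/E\quad\text{whenever $\pi$ and $\pi'$ have the same pattern.}\tag{1}$$

(Only the pattern matters) For each $S\subseteq[l]$ we define a reference pair $\pi_S$. For each pair $\pi=(u,v)$ with pattern $S$ and all coordinates in $\{3,6,\dots,3k\}$, we also define a pair $\pi'$. Their $i$-th coordinates are as follows.

| | $\pi$ | $\pi_S$ | $\pi'$ |
|---|---|---|---|
| $i\in S$ | $(u_i,v_i)$ | $(3k,\,1)$ | $(3k+1,\,0)$ |
| $i\notin S$ | $(u_i,v_i)$ | $(1,\,3k)$ | $(u_i+1,\,v_i-1)$ |

All three pairs have pattern $S$, since $v_i-u_i\ge3$ for $i\notin S$. In every coordinate, the first point of $\pi'$ exceeds the first points of $\pi$ and $\pi_S$, and its second point is below their second points. Monotonicity and transitivity therefore give
$$G(\pi)\subseteq G^+(\pi)\subseteq G(\pi'),\qquad G(\pi_S)\subseteq G(\pi').$$
By (1), each of $G(\pi')\setminus G(\pi)$ and $G(\pi')\setminus G(\pi_S)$ has probability at most $4l/E$. Outside these two events, the four events above coincide.

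There are at most $k^{2l}$ pairs $\pi$. So, with probability at least $1-\eta$, the following holds for all of them at once: $f(u)\succ f(v)$ if $G(\pi_S)$ occurs, and $f(v)\succ f(u)$ otherwise.

(The dictator) Fix such an $f$, and map each election $Q$ to the order of its points $x(h,Q,c)$. The relation between two candidates is determined by the set of agents who prefer the first, so this map is independent. By monotonicity it returns the common ranking when all rankings coincide. Arrow's theorem supplies $d$. □

We can now prove the main result.

**Theorem 1.** *Assume NP ⊄ P/poly. Let $A$ be an efficient unanimous aggregator for $\mathcal L_1$ or $\mathcal L_2$, and let $k\ge3$ and $\epsilon>0$. There is a distribution $\nu$ on the agents with the following property. For every election $Q$ on $[k]$ there is a distribution on copies of $Q$ under which $A$'s order of the candidates is within total variation distance $\epsilon$ of the ranking $Q_d$, $d\sim\nu$.*

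*In particular, on some copy of $Q$, the aggregator returns one of $Q_1,\dots,Q_l$ with probability at least $1-\epsilon$. The same statements hold for $\mathcal L_3$ with loose copies.*

*Proof.* Take $M$ and the distribution of $h$ from Proposition 3 with $\eta=\epsilon/3$. Put $N=M^l$ and identify $[N]$ with the grid $[M]^l$. Let $g_i(x)=x_i$, and consider the profile
$$P(\mathbf I)=\big(R(\mathbf I,g_1),\dots,R(\mathbf I,g_l)\big).$$

For every nonempty $J\subseteq[M]^l$ and every set $\mathcal E$ of orders on $J$, define a $J$-test. It computes the alternatives $a_x$, $x\in J$, from the supplied solutions. It then runs $A$ on $P(\mathbf I)$ with a single seed to compare them all, and accepts if the resulting order lies in $\mathcal E$. There are finitely many such tests. Apply Proposition 2 to them with $\delta=\epsilon/(3N^2)$.

Under $\mu_{[N]}$ every $a_x$ exists, so $A$ induces a random order $\succeq^*$ on the entire grid. Our choice of tests gives:

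(∗) For each nonempty $J$, the order that $A$ induces on $J$ under $\mu_J$ is within total variation distance $\delta$ of the restriction of $\succeq^*$ to $J$.

Suppose $x_i>y_i$ for all $i$. Under $\mu_{\{x,y\}}$ all agents have the same order, by Proposition 1(b), and in it $a_x\succ a_y$. By unanimity, $A$ always puts $a_x$ strictly above $a_y$. By (∗), $x\succ^*y$ with probability at least $1-\delta$. A union bound shows that $\succeq^*$ is monotone with probability at least $1-\epsilon/3$.

Draw $h$ independently of $\succeq^*$. With probability at least $1-2\epsilon/3$, Proposition 3 gives an agent $d$ such that $\succeq^*$ orders the points of every election $Q$ according to $Q_d$. In the remaining case set $d=1$. Let $\nu$ be the law of $d$. It does not depend on $Q$.

Given $Q$, draw $h$, put $J=\{x(h,Q,c):c\in[k]\}$, and draw $\mathbf I$ from $\mu_J$. By Proposition 1, $P(\mathbf I)$ is a copy of $Q$, or a loose copy in the case of $\mathcal L_3$. By (∗), applied for each value of $h$, the order of its candidates under $A$ is within distance $\delta$ of the order of their points under $\succeq^*$. The latter equals $Q_d$ except with probability $2\epsilon/3$. The total distance is at most $\epsilon$. The claim about a single copy follows by averaging. □

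Thus Problem 1 has no solution for $\mathcal L_1$ or $\mathcal L_2$ unless NP ⊆ P/poly. For rules we obtain more: one fixed set of alternatives and one fixed dictator serve for all elections on $[k]$.

**Theorem 2.** *Assume NP ⊄ P/poly. Let $F$ be an efficient rule for $\mathcal L_1$, $\mathcal L_2$ or $\mathcal L_3$, and let $k\ge3$. There are a domain, alternatives $a_1,\dots,a_k$, and a model $R_\tau$ for each ranking $\tau$ of $[k]$, such that:*

*(a) for every election $Q$ on $[k]$, the profile $P_Q=(R_{Q_1},\dots,R_{Q_l})$ is a copy of $Q$ on these alternatives (a loose copy for $\mathcal L_3$);*

*(b) the map sending $Q$ to the order of $a_1,\dots,a_k$ in $F(P_Q)$ is independent.*

*If $F$ is unanimous, this map is a dictatorship. Consequently, no efficient rule for any of the three languages is both unanimous and anonymous.*

*Proof.* Use Proposition 1 with $N=M=k$, and let $R_\tau=R(\mathbf I,\mathrm{pos}(\tau,\cdot))$. Take candidates $c\neq c'$ and elections $Q,Q'$ in which the same agents prefer $c$ to $c'$. Define a $\{c,c'\}$-test that accepts if $F$ relates $a_c$ and $a_{c'}$ differently on $P_Q$ and on $P_{Q'}$.

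Under $\mu_{\{c,c'\}}$, each agent has the same order in both profiles, by Proposition 1(b). Since $F$ is a rule, the test never accepts. Apply Proposition 2 with $\delta$ smaller than the reciprocal of the number of these tests. By a union bound, some $\mathbf I$ in the support of $\mu_{[k]}$ is rejected by all of them. This $\mathbf I$ gives (a) and (b).

If $F$ is unanimous, Arrow's theorem gives a dictator $d$. Choose $Q$ with $Q_d\ne Q_i$ for some $i$. Exchanging agents $d$ and $i$ changes the output, so $F$ is not anonymous. □

For $\mathcal L_1$, taking $k=3$ shows that the last statement already holds for RPFs with four formulas.

## 4 ALGORITHMS

Following [13], one may prefer methods that ignore the agents' languages and use only examples of their comparisons. For such methods we need no complexity assumption, and the dictator's region is large.

Fix a domain with $D\ge4$ alternatives, and let $q\ge1$. A *$q$-comparison rule* is a deterministic procedure that receives an unordered pair of alternatives. It adaptively asks at most $q$ questions of the form "how does agent $i$ compare $\gamma$ and $\gamma'$?", and then reports the group's relation on the pair. Its answers must form an order for every profile of orders. Its running time is unrestricted.

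To *plant* an election, assign its candidates to distinct alternatives. Each agent ranks those alternatives as in the election and ties all other alternatives below them.

**Theorem 3.** *Every unanimous $q$-comparison rule has an agent $d$ with the following property. Plant any election $Q$ with $k\le D$ candidates by a uniformly random assignment. Then the expected fraction of candidate pairs on which the rule differs from $Q_d$ is at most*
$$\frac{(2k+2^{l+5})\,q}{D-2}.$$

*Proof.* We may assume that the bound is below 1. For $S\subseteq[l]$, let $P(\alpha,\beta,S)$ be the profile in which $\alpha$ and $\beta$ are above all other alternatives, which are tied. The agents in $S$ prefer $\alpha$ and the others prefer $\beta$. The *basic run* is the run of the rule on $\{\alpha,\beta\}$ in this profile. Its questions mention at most $2q$ alternatives.

Suppose an election is planted on a set $X\supseteq\{\alpha,\beta\}$, and $S$ is the set of agents who prefer $\alpha$ to $\beta$. If the basic run mentions no other member of $X$, then all its questions have the same answers in the planted profile. The rule therefore gives the same output on $\{\alpha,\beta\}$.

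Say that $d$ *rules* $\{\alpha,\beta\}$ if the output follows $d$ in all $2^l$ basic runs on this pair. At most one agent rules a pair. Call a four-element set $X$ *clean* if no basic run on a pair from $X$ mentions another member of $X$. On elections planted on a clean set, the rule is independent and unanimous. By Arrow's theorem, one agent rules all six of its pairs.

A random four-element set fails to be clean with probability at most
$$\theta=\frac{6\cdot2\cdot2^{l}\cdot2q}{D-2}=\frac{24\cdot2^lq}{D-2}<1.$$
By averaging, some pair $\{\gamma,\gamma'\}$ forms a clean set with at least a $1-\theta$ fraction of the pairs disjoint from it. Let $d$ be the agent who rules $\{\gamma,\gamma'\}$. Then $d$ rules all those pairs as well. A uniformly random pair is therefore ruled by $d$ except with probability at most $\theta+4/D\le 2^{l+5}q/(D-2)$.

Now fix two candidates of $Q$. They are assigned to a uniformly random pair. Given their assignment, the relevant basic run mentions one of the other $k-2$ planted alternatives with probability at most $2qk/(D-2)$. Adding the two error probabilities and averaging over the candidate pairs proves the bound. □

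Suppose $D=2^n$, $q$ is polynomial in $n$, and $\epsilon>0$ is fixed. For large $n$ we may take $k=\lfloor\epsilon D/(4q)\rfloor$. One agent then decides, in expectation, all but an $\epsilon$ fraction of the comparisons among the best $k$ alternatives, whatever the other agents think of them. For a randomized procedure that is a unanimous $q$-comparison rule for each seed, the theorem applies seed by seed.

We cannot expect a dictator on the entire domain. Sample $s$ pivot alternatives uniformly and independently. Score each alternative by the number of pivots strictly below it, summed over the agents, and let agent 1 break ties. For each choice of pivots this is an efficient Paretian rule with $q=2ls+1$. If two Borda scores differ by at least $\epsilon lD$, then by Hoeffding's inequality the rule follows Borda on that pair with probability at least $1-e^{-s\epsilon^2/2}$. Where the pivots give no information, it follows agent 1. Our theorems show that some such region is unavoidable.

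In weaker languages the obstruction disappears. Recall that a *lexicographic preference model* compares two alternatives on the most important attribute on which they differ.

**Proposition 4.** *Each of the following languages has an efficient, anonymous and Paretian rule that orders the candidates of every loose copy by the Borda count:*

*(a) lexicographic preference models;*

*(b) additive utilities with weights written in unary;*

*(c) RPFs in 2-DNF over binary attributes;*

*(d) all RPFs, if NP ⊆ P/poly.*

*Proof.* In (a) and (b), let $r_i(\alpha)$ be the number of alternatives that agent $i$ puts strictly below $\alpha$. In (a) this is a mixed-radix numeral read from $\alpha$. In (b) it is computed by dynamic programming over partial sums.

In (c) and (d), let $r_i(\alpha)$ be the number of nonempty indifference classes strictly below $\alpha$. Degree $j$ is attained exactly when $\phi_j\wedge\neg\phi_1\wedge\dots\wedge\neg\phi_{j-1}$ is satisfiable, where the formula of the default degree is taken to be true. In (c) this requires one 2-SAT test for each term of $\phi_j$. In (d) it requires one SAT test.

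In all cases $r_i$ depends only on the agent's order and increases strictly along it. Order the alternatives by $\sum_i r_i$. This is an anonymous Paretian rule. On a loose copy, $r_i(a_c)$ differs from $\mathrm{pos}(Q_i,c)$ by an amount that does not depend on $c$, so the candidates are ordered by Borda. □

Part (d) shows that the complexity assumption is exactly the right one for $\mathcal L_1$. An efficient, anonymous and unanimous rule for this language exists if and only if NP ⊆ P/poly.

## 5 RESULTS AND DISCUSSION

We now return to the egalitarian objective. Let $\mathrm{dist}(O,O')$ be the number of unordered pairs of alternatives that the orders $O$ and $O'$ relate differently. This is a metric. The *egalitarian loss* of $O$ is $\max_i\mathrm{dist}(O,\succeq_i)$, and its *Kemeny loss* is $\sum_i\mathrm{dist}(O,\succeq_i)$. When each agent's example set covers all pairs, minimizing the egalitarian loss is the same as maximizing the maximin score of [13].

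An aggregator has *ratio* $c$ if, on every profile, its expected loss is at most $c$ times the least loss of any order. The next theorem assumes no axioms about the aggregator.

**Theorem 4.** *Assume NP ⊄ P/poly. For $\mathcal L_1$ and for $\mathcal L_2$, the best ratio of an efficient aggregator is exactly $2$ for the egalitarian loss and exactly $2-2/l$ for the Kemeny loss.*

*Proof.* (Upper bounds) These are standard. Let $O$ be optimal, and put $t_i=\mathrm{dist}(O,\succeq_i)$. By the triangle inequality, any agent's order has egalitarian loss at most $2\max_it_i$. The order of a uniformly random agent has expected Kemeny loss at most
$$\frac1l\sum_{d}\sum_{i\ne d}(t_d+t_i)=\Big(2-\frac2l\Big)\sum_it_i.$$

(Lower bounds) When all agents have the same order the optimal loss is zero. Hence an aggregator with a finite ratio is unanimous.

Take $k=2l$. Let $Q_i$ be the ranking $1,2,\dots,2l$ with candidates $2i-1$ and $2i$ exchanged. In any copy of $Q$, consider the order that ranks the candidates $1,2,\dots,2l$ and follows the agents on all other pairs. It is at distance 1 from each agent, so its two losses are $1$ and $l$.

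An order that ranks the candidates as $Q_d$ is at distance at least 2 from every agent other than $d$. Its losses are at least $2$ and $2(l-1)$. By Theorem 1, on some copy the aggregator returns such an order with probability at least $1-\epsilon$. Letting $\epsilon$ tend to zero gives both bounds. □

The better order in this proof is itself of the form $R(\mathbf I,g)$. A good compact compromise therefore exists, and the difficulty lies in finding it. By contrast, the Kemeny loss has a polynomial-time approximation scheme when rankings are listed explicitly [16].

The effect is sharper if we count only contested pairs. Let two camps hold opposite rankings of four candidates. Some order satisfies each camp on three of the six contested pairs. On the copy supplied by Theorem 1, with probability at least $1-\epsilon$, one camp is satisfied on none of them.

None of the conditions behind the last statement of Theorem 2 can be dropped. A constant order fails only unanimity, pairwise majority fails only transitivity, and the Borda count fails only efficiency. Adding up the agents' utilities, or their RPF degrees, is efficient, Paretian and symmetric in the agents, but it depends on how their orders are written. Theorem 1 still applies to it, because an agent whose model uses a much larger scale prevails. The theorem shows that no efficient normalization of the scales can always repair this.

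Proposition 3 also bears on the plan of fixing a group order before the stock is known. Take $l$ attributes with values in $[M]$. Let agent $i$ have a lexicographic model in which attribute $i$ is the most important and larger values are better. Every Paretian group order is then monotone. On the random menu $\{x(h,Q,c):c\in[k]\}$ the agents' rankings are exactly $Q$, and the group order copies one of them with probability at least $1-\eta$. This holds however much computation went into the group order.

The results have limits. In Theorems 1, 2 and 4 the candidates form a tiny part of the domain, and the hard copies depend on the aggregator. The constant $M$ grows very quickly with $k$, $l$ and $1/\epsilon$, and for $\mathcal L_2$ so do the attribute domains. The theorems do not exclude a small additive error in the proportion of satisfied examples, or good performance on typical profiles. They are therefore consistent with the experiments in [13].

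## 6 RELATED WORKS

The complexity of voting with compact preferences has mostly been studied for specific rules. Lang [17] did so for logical languages, Lang, Mengin and Xia [18] for lexicographic preference trees, and Lukasiewicz and Malizia [19] for CP-nets. Benoît and Kornhauser [4] derived dictatorship from Pareto efficiency for procedures that decide each issue separately. Our work differs in that it covers all efficient aggregators and assumes nothing about how they operate.

Selecting one of the inputs is a well-known 2-approximation, both for the maximum distance [3] and for the total distance [9]. Endriss and Grandi [9] showed that procedures restricted to selecting an input cannot do better in binary aggregation. Ali, Yang and Zilles [1] sought improvements for CP-nets, with a loss that counts only pairs differing in one attribute. Theorem 4 concerns different languages and counts all pairs, and it does not restrict the output to the inputs.

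Mihara [20] connected Arrow's theorem with computability, for infinite societies and with independence as a hypothesis. Campbell and Kelly [6] studied axioms that let the comparison of a pair depend on some further alternatives. Theorem 3 is related in spirit, but allows adaptive questions and gives a quantitative conclusion. Single-profile versions of Arrow's theorem, such as those of Feldman and Serrano [10], assume a form of neutrality. In Proposition 3 neutrality is derived on a random subgrid.

Our proofs draw on several earlier ideas. Fishburn and Graham [11] proved that every linear order on a large grid is lexicographic on some subgrid, and Bucić, Sudakov and Tran [5] improved the bounds. Their subgrid depends on the order, whereas Proposition 3 gives one distribution that works with high probability for every monotone order. Our random progressions are a version, for pairs, of the sets with indistinguishable order statistics of Gravin, Sun and Tang [12]. Dobzinski and Vondrák [8] hid solutions of hard problems in compact valuations to obtain lower bounds for truthful auctions. Impagliazzo et al. [15] used a related device for properties of circuits that depend only on the function computed. The minimax step in Proposition 2 is standard and is familiar from the hard-core lemma [14].

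## 7 CONCLUSION

Unless NP ⊆ P/poly, polynomial time can replace independence in a local form of Arrow's theorem, for 3-DNF ranking formulas and for additive utilities with weights in binary. In these languages, an efficient method that respects complete agreement must follow a single agent on some copy of every election. This gives a reason for the shortage of satisfactory compact aggregation rules noted in [13], and it determines the best worst-case ratio for the egalitarian loss.

Several questions remain. For uniform algorithms, the assumption might be weakened to P ≠ NP. Theorem 1 might extend to regions of inverse-polynomial density, as in Theorem 3, under a stronger assumption. It would also be useful to characterize the languages for which Problem 1 is solvable, since all the positive cases in Proposition 4 rest on computing a canonical rank.
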